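\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\PP}{\mathsf P}
\newcommand{\QQ}{\mathsf Q}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\En}{\mathcal E}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Errors in Strong Approximation:\\ Nearest Lattice Paths and Gamma-Ray Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
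We couple simple random walk with Brownian motion so that, with probability tending to one, the first \(n\) steps of the walk form a nearest lattice path to the Brownian path, in the uniform distance at integer times. No coupling can do better for the given Brownian path. The error \(E_n\) of this optimal Koml\'os--Major--Tusn\'ady approximation satisfies \(\Pp\{4E_n-\log n\leq x\}\to\exp(-\lambda\e^{-x})\), with an explicit \(\lambda\approx5.50\). The nearest-path property holds for bounded symmetric lattice steps whose two-sided sub-gamma pole is attained only at infinity, under a strict lower bound on the probability of the largest step. It fails if the pole exceeds its value at infinity. For gamma-ray L\'evy processes in \(\R^d\) with no Gaussian part and vanishing third cumulants, the least uniform error in any given norm is half the largest jump, up to a term that tends to zero in probability. It also has a Gumbel limit.
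\end{abstract}

\section{Introduction}\label{sec:intro}

A strong approximation of a centered random walk \(S\) is a coupling with a Brownian motion \(W\) of the same variance for which
\[
 E_n=\max_{0\leq k\leq n}|S_k-W_k|
\]
is small. When the steps have exponential moments, Koml\'os, Major, and Tusn\'ady \cite{kmt} obtained \(E_n=O(\log n)\). By work of B\'artfai \cite{bartfai}, which is closely related to the Erd\H os--R\'enyi law \cite{er}, this order is optimal for non-Gaussian steps.

Sakhanenko \cite{sakhanenko} bounded the constant by a universal multiple of a Bernstein parameter. Einmahl \cite{einmahl} and Zaitsev \cite{zaitsev} treated random vectors, and Chatterjee \cite{chatterjee} and Krishnapur \cite{krishnapur} gave new proofs for the simple walk. Bounds that are uniform over classes of laws are due to Waudby-Smith, Larsson, and Ramdas \cite{wlr}, and computable bounds to Ye and Austern \cite{ye}. These results locate the least possible error at best within a constant factor. They do not describe it as a random variable.

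Our starting point is the variance-matched sub-gamma pole of Chen and Wang \cite{chenwang}. For an infinitely divisible vector \(X\) with cumulant function \(K\) and covariance form \(V\), the pole in direction \(u\) is
\begin{equation}\label{eq:pole}
 C_X(u)=\sup_{s>0}\frac{e(su)_+}{s},\qquad e(u)=1-\frac{V(u)}{2K(u)}.
\end{equation}
They show that for gamma-ray models it is determined by the boundary of the domain of \(K\). For the simple walk, the two-sided version \(\sup_s|e(s)|/s\) is also determined by a boundary, namely \(s=\infty\). In each case the boundary reflects a constraint on individual paths. Brownian motion cannot jump, and the walk cannot move faster than its largest step. We show that, in the models described below, this constraint accounts for the entire optimal error.

For a walk, let \(\Delta_n\) be the distance from \((W_0,\dots,W_n)\) to the set of all possible walk paths. Every coupling has \(E_n\geq\Delta_n\). Theorem~\ref{thm:walk} gives a coupling with
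\[
 \Pp\{E_n=\Delta_n\}\longrightarrow1 .
\]
It covers bounded symmetric integer steps that satisfy the boundary condition \eqref{eq:W}, which is sharp apart from equality cases. For the simple walk, the theorem says that one may require the approximating path to be uniformly distributed over all \(2^n\) paths and, with high probability, lose nothing. Theorem~\ref{thm:gumbel} then identifies the error as \(\frac14\log n\) plus an explicit Gumbel fluctuation.

For a L\'evy process, every coupling has uniform error at least half the largest jump. Theorem~\ref{thm:gamma} attains this bound up to \(o_\Pp(1)\) for gamma-ray processes without Gaussian part whose third cumulants vanish, in every dimension and for any given norm.

The construction uses the recursive scheme of \cite{kmt} only on blocks much longer than \(\log n\). As in \cite{zaitsev}, agreement of third moments improves its accuracy there. On shorter intervals we match the two bridge laws by the marriage theorem for measures \cite{strassen,kellerer}. The pole verifies its hypothesis with room to spare, except for one rare family of paths. Each path in that family has so many optimal or nearly optimal partners that it can be fitted individually. A splitting device in the spirit of Nummelin \cite{nummelin} keeps the endpoints of the bridges away from large deviations.

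Section~\ref{sec:models} defines the models and gives the lower bounds. Section~\ref{sec:skeleton} couples the long blocks. Section~\ref{sec:variational} derives two variational estimates from the pole, and Section~\ref{sec:matching} constructs the coupling. Sections~\ref{sec:walks} and~\ref{sec:gamma} contain the main theorems, and Section~\ref{sec:discussion} discusses their scope.

\section{The pole and the boundary obstructions}\label{sec:models}

Let \(Z\) be a centered random walk or L\'evy process, let \(K(u)=\log\E\e^{\ip{u}{Z_1}}\), and let \(W\) be Brownian motion with the same covariance. Define \(e\) by \eqref{eq:pole}, with \(e(0)=0\) and with \(e=1\) where \(K=\infty\). Errors are measured in a norm \(\|\cdot\|\) with dual \(\|\cdot\|_*\). The Euclidean norm is \(|\cdot|\).

\begin{definition}[Model W]
The process \(Z=S\) is a random walk with bounded symmetric integer steps of variance \(V>0\), and the norm is the absolute value. The largest step is \(b\) and has probability \(p\). Put \(c_*=V/(2b)\), so that \(e(s)/s\to-c_*\) as \(s\to\infty\). We assume
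\begin{equation}\label{eq:W}
 |e(s)|<c_*s\quad\text{for all }s>0,\qquad V\log(1/p)<2b^2 .
\end{equation}
\end{definition}

Since \(K(s)=bs-\log(1/p)+o(1)\), the first condition already implies the second with \(\leq\) in place of \(<\).

\begin{definition}[Model G]
The process is
\[
 Z_t=\sum_{j=1}^m x_j\bigl(G_j(t)-\alpha_jt\bigr),\qquad t\geq0,
\]
where the \(G_j\) are independent gamma processes, \(G_j(1)\) has shape \(\alpha_j>0\) and scale one, and the nonzero vectors \(x_j\) span \(\R^d\). We assume \(\sum_j\alpha_j\ip{u}{x_j}^3=0\) for all \(u\), and put \(c_*=\max_j\|x_j\|\).
\end{definition}

Symmetric models satisfy the moment condition. By the gamma-ray formula of \cite{chenwang}, \(c_*\) is the maximum of \(C_{Z_1}\) on the dual unit ball.

\begin{lemma}[Boundary poles]\label{lem:pole}
Simple random walk satisfies \eqref{eq:W}. In Model G, \(e\geq0\) everywhere, and
\begin{equation}\label{eq:Gpole}
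 e(u)\leq\frac{2c_*\|u\|_*}{3-c_*\|u\|_*}\qquad\text{if }c_*\|u\|_*<1 .
\end{equation}
\end{lemma}

\begin{proof}
For \(s>0\) we have \((2+s)^2<2+2\e^{2s}\), that is, \(\tanh s>1-4/(2+s)^2\). Integration gives \(s^2/(2+s)<\log\cosh s\leq s^2/2\), so \(-s/2<e(s)\leq0\). Also \(\log2<2\).

In Model G, \(K(u)=\sum_j\alpha_jF(\ip{u}{x_j})\) with \(F(y)=-\log(1-y)-y\). For \(y<1\) we have \(F(y)\geq y^2/2+y^3/3\), since the difference has derivative \(y^3/(1-y)\). Thus \(e\geq0\). For \(|y|\leq h<1\), the power series gives \(F(y)\leq\frac{y^2}{2}\bigl(1+\frac{2h}{3(1-h)}\bigr)\), which is \eqref{eq:Gpole}.
\end{proof}

For a walk, set
\[
 \Delta_n=\min_\pi\max_{0\leq k\leq n}|\pi_k-W_k|,
\]
where \(\pi\) ranges over the paths that start at zero and have steps in the support of \(S_1\).

\begin{proposition}[Lower bounds]\label{prop:lower}
Let the steps be bounded, symmetric, integer valued, and nondegenerate. Then \(\Delta_n=\frac12c_*\log n+O_\Pp(1)\), and \(\Delta_n/\log n\to c_*/2\) almost surely. Every coupling satisfies, almost surely,
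\[
 \liminf_{n\to\infty}\frac{E_n}{\log n}\geq\frac12\sup_{s>0}\frac{|e(s)|}{s}.
\]
\end{proposition}

\begin{proof}
Let \(Y\) be a random walk with negative drift and all exponential moments, and let \(\E\e^{sY_1}=1\) with \(s>0\). Its maximal rise \(\max_{i\leq j\leq n}(Y_j-Y_i)\) is \(s^{-1}\log n+O_\Pp(1)\), and is almost surely asymptotic to \(s^{-1}\log n\) \cite{iglehart,karlin}. Subtract the drift \(K(s)/s\) from both \(S\) and \(W\). The two maximal rises have coefficients \(1/s\) and \(Vs/(2K(s))\), and they differ by at most \(2E_n\). This proves the last assertion.

Put \(R=\frac12\max_{i,j\leq n}(|W_j-W_i|-b|j-i|)\). Then \(\Delta_n\geq R\), and \(R\) has the stated asymptotics. Eventually \(R\geq\sup_k(|W_k|-bk)\). In that case
\[
 k\mapsto\min\Bigl\{bk,\ \min_{i\leq n}(W_i+R+b|k-i|)\Bigr\}
\]
is \(b\)-Lipschitz, vanishes at zero, and is within \(R\) of \(W\). A path with steps \(\pm b\) follows it within \(2b\).
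\end{proof}

\section{Bridges and the skeleton coupling}\label{sec:skeleton}

Sections~\ref{sec:skeleton}--\ref{sec:matching} treat both models together. After a linear change of variables the covariance is the identity, so that
\begin{equation}\label{eq:hess}
 K''(u)=I+O(|u|^2).
\end{equation}
In Model W we then have \(c_*=1/(2b)\) and \(\log(1/p)<2b^2\), and \(Z_k\in kb+a\Z\), where \(a\) is the span of the step law. In that model both processes are observed at integer times and interpolated linearly, and densities refer to \(a\) times counting measure. In Model G put \(a=0\). Constants \(C,c>0\) depend only on the model.

Let \(p_k\) be the density of \(Z_k\), let \(p_k^z\) be its density under the exponentially tilted law \(\Pp_z\), and let \(\varphi_k\) be the density of \(W_k\). A star denotes the Legendre transform, and
\[
 K_z(u)=K(z+u)-K(z)-\ip{\nabla K(z)}{u}.
\]

\begin{lemma}[Local expansion]\label{lem:llt}
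There is \(c_0>0\) with the following properties for large \(k\). If \(|z|\leq c_0\), then \(p_k^z\leq Ck^{-d/2}\), and \(p^z_k(x)\geq ck^{-d/2}\) at \(x=k\nabla K(z)\). If \(|x|\leq c_0k/2\), then
\[
 p_k(x)=\varphi_k(x)\e^{r_k(x)}\bigl(1+O(\e^{-ck})\bigr),\qquad
 |\nabla r_k(x)|\leq C\bigl(|x|/k+k^{-1/2}\bigr)^3 .
\]
In Model W the densities are evaluated on \(kb+a\Z\), while \(r_k\) is defined on the whole interval.
\end{lemma}

\begin{proof}
The tilted characteristic function of \(Z_1\) has modulus at most \(\e^{-c|u|^2}\) on a small ball \(|u|\leq u_0\). The rest of the inversion integral for \(p_k^z\) is \(O(\e^{-ck})\). In Model W this holds because \(a\) is the span. In Model G it holds because the modulus is at most \(\prod_j(1+c\ip{u}{x_j}^2)^{-\alpha_j/2}\). The upper bound follows. At \(x=k\nabla K(z)\) we get
\[
 p_k^z(x)=(2\pi k)^{-d/2}\bigl(B_k(z)+O(\e^{-ck})\bigr),\qquad
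 B_k(z)=\Bigl(\frac{k}{2\pi}\Bigr)^{d/2}\int_{|u|\leq u_0}\e^{kK_z(iu)}\,du .
\]
The function \(B_k\) is holomorphic near zero. By Laplace's method it equals \(\det K''(z)^{-1/2}+O(k^{-1/2})\), uniformly for small complex \(z\). Cauchy's estimate and \eqref{eq:hess} give \(\nabla\log B_k(z)=O(|z|+k^{-1/2})\). It remains to use \(p_k(x)=\e^{-kK^*(x/k)}p_k^z(x)\) and \(\nabla K^*(w)=w+O(|w|^3)\).
\end{proof}

\begin{proposition}[Skeleton]\label{prop:skeleton}
For \(\eps>0\) there is an even integer \(q\) such that the following holds for all large integers \(M\), and then all large integers \(\ell\). Let \(N_\ell\) be the largest number \(M\ell q^j\), \(j\in\mathbb N\), not exceeding \(\e^\ell\). There is a coupling for which, outside an event of probability \(\e^{-\ell}\),
\[
 \max_{iM\ell\leq N_\ell}\|Z_{iM\ell}-W_{iM\ell}\|\leq\eps\ell/2,\qquad \|Z_{N_\ell}-W_{N_\ell}\|\leq C .
\]
\end{proposition}

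\begin{proof}
We use the following fact \cite{kmp}. If \(\varphi\) is a Gaussian density with covariance at most \(\sigma^2I\) and \(h\) is \(L\)-Lipschitz, then \(\varphi\) and the normalization of \(\varphi\e^h\) can be coupled within distance \(\sigma^2L\) almost surely.

Consider an interval of length \(qk\), with \(k\geq M\ell\), whose end values are given. Let \(x\) list the values at the \(q-1\) interior division points, minus the chord. For \(W\), this vector has a centered Gaussian density \(\varphi\) that does not depend on the end values, and its covariance is of order \(k\). Choose \(R=R(q)\) so large that the increment of \(Z\) over the interval, and the entries of \(x\) for both processes, are at most \(R\sqrt{k\ell}\) outside probability \(\e^{-3\ell}\). Let \(\Omega\) be the set where all entries of \(x\) are at most \(2R\sqrt{k\ell}\). For large \(M\), Lemma~\ref{lem:llt} shows that on \(\Omega\) the conditional density for \(Z\) is proportional to \(\varphi\e^h(1+O_q(\e^{-ck}))\), where \(h\) has Lipschitz constant \(L=C_q(\ell/k)^{3/2}\).

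In Model G, extend \(h\) to a globally Lipschitz function and apply the fact above. In Model W, let \(\chi\) be the product of tent densities of half-width \(a\). The function \(h_1=\log((\varphi*\chi)/\varphi)\) is even and has Hessian \(O_q(k^{-2})\), so it is \(C_qL\)-Lipschitz on \(\Omega\). Extend \(h-h_1\) to a globally Lipschitz function \(h_2\), and take the lattice law proportional to \((\varphi*\chi)\e^{h_2}\). Spread its mass at \(x\) with density proportional to \(\chi(\cdot-x)\varphi\). This moves each entry by at most \(a\). The resulting density is \(\varphi\) times the multilinear interpolation of \(\e^{h_2}\), up to normalization, and the logarithm of that interpolation is \(C_qL\)-Lipschitz. The fact applies again.

In both models the extended law is thus coupled with \(\varphi\) with error at most \(a+C_q\ell^{3/2}k^{-1/2}\) in each entry. In particular it gives mass at most \(\e^{-3\ell}\) to \(\Omega^c\). Its total variation distance from the true conditional law, averaged over the end values, is therefore \(O(\e^{-3\ell})\).

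The same argument without conditioning couples the values at \(N_\ell\). Now subdivide recursively. Errors at earlier points are interpolated linearly, so the total error is at most
\[
 C+a\ell/\log q+C_q\ell M^{-1/2}.
\]
Choose \(q\) and then \(M\) large. There are at most \(\e^\ell\) subdivisions.
\end{proof}

To \emph{rescale} will mean to divide both time and space by \(\ell\). Consider a rescaled interval \([0,T]\), with \(T\geq2\) a fixed integer, on which \(Z\) has increment \(y\), where \(|y|\leq c_0T/4\). Let \(z\) solve \(\nabla K(z)=y/T\). Write \(f\) and \(g\) for the rescaled paths of \(Z\) and \(W\) minus their chords, and \(\PP_0,\QQ_0\) for their laws given the end values. Put
\[
 I_z(f)=\int_0^TK_z^*(f'),\qquad \En(g)=\frac12\int_0^T|g'|^2 .
\]

\begin{lemma}[Bridge estimates]\label{lem:bridge}
The following hold uniformly in \(y\) for large \(\ell\).
\begin{enumerate}
\item Under \(\PP_0\), the increments outside any interval of length one have density at most \(CT^{d/2}\) with respect to \(\Pp_z\). For fixed \(\kappa>0\), \(\PP_0\{\|f\|_\infty>\kappa\}\) is exponentially small in \(\ell\).
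\item Let \(\psi\) be a predictable step process with values in a compact subset of the interior of \(\{K_z<\infty\}\), constant on each step of the walk in Model W. If \(\psi\) equals a sufficiently small deterministic vector on \([T-1,T]\), then
\[
 \int\exp\Bigl(\ell\int\ip{\psi}{df}-\ell\int K_z(\psi)\Bigr)d\PP_0\leq CT^{d/2}.
\]
\item Let \(f_0\) range over a bounded set of piecewise affine paths with fixed nodes, vanishing at \(0\) and \(T\), whose last slope is sufficiently small. For fixed \(\kappa>0\),
\[
 \PP_0\{\|f-f_0\|_\infty\leq\kappa\}\geq\e^{-\ell I_z(f_0)-o(\ell)} .
\]
\item For every symmetric set \(B\) of paths, \(\QQ_0(g_0+B)\geq\e^{-\ell\En(g_0)}\QQ_0(B)\). For fixed \(\kappa>0\) and every \(v>0\), outside \(\QQ_0\)-probability \(\e^{-v\ell}\) the path \(g\) is within \(\kappa\) of a path that vanishes at \(0\) and \(T\) and has energy at most \(v\).
\end{enumerate}
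\end{lemma}

\begin{proof}
The density in part 1 is a value of \(p^z_\ell\) divided by \(p^z_{T\ell}(\ell y)\). The tail bound follows from the exponential maximal inequality on each half of the interval. For part 2, use the exponential martingale up to time \(T-1\). The remaining factor turns \(p_\ell^z\) into another tilted density, which Lemma~\ref{lem:llt} bounds.

For part 3, apply the usual large deviation lower bound, by a change of measure on each affine piece, to a tube of radius \(\kappa'\ll\kappa\) up to the last interior node. Compactness and lower semicontinuity make this bound uniform. On the last piece use Lemma~\ref{lem:llt} and part 1, and then let \(\kappa'\to0\). Part 4 consists of the Cameron--Martin shift inequality and the Gaussian isoperimetric inequality \cite{borell}.
\end{proof}

\section{Variational estimates from the pole}\label{sec:variational}

Choose \(\zeta,\beta,\gamma,\eps\) in this order, each sufficiently small in terms of the model and its predecessors. Then choose a large integer \(M\). Throughout this section and the next,
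\begin{equation}\label{eq:range}
 A=1+\eps,\qquad T\in2M\mathbb N,\qquad 0<\theta\sqrt T\leq1/M,\qquad |y|\leq3\sqrt T .
\end{equation}
Set \((\zeta_Z,\zeta_W)=(\zeta,\eps)\) in Model W and \((\zeta_Z,\zeta_W)=(\eps,\zeta)\) in Model G, and put
\[
 r_Z=c_*/2-20\zeta_Z,\qquad r_W=c_*/2-20\zeta_W .
\]
Since \(|z|\leq CT^{-1/2}\), formula \eqref{eq:hess} gives, for small \(u\),
\begin{equation}\label{eq:small}
 K_z(u)=\tfrac12|u|^2\bigl(1+O(T^{-1}+|u|^2)\bigr).
\end{equation}
Hence \(K_z/K\to1\) as \(M\to\infty\), uniformly on compact subsets of the interior of \(\{K<\infty\}\).

Fix nodes \(0=t_0<\dots<t_N=T\) with \(t_1=M\) and \(t_{N-1}=T-M\). A \emph{polygon} is continuous, is affine between nodes, and vanishes at \(0\) and \(T\). For a step function \(\phi\) with value \(\phi_j\) on \((t_{j-1},t_j]\), write
\[
 h=\max_j\|\phi_j\|_*,\qquad \TV(\phi)=\sum_{j=1}^{N-1}\|\phi_{j+1}-\phi_j\|_* .
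\]
The estimates below are uniform in the nodes. The minimizer in the first proof is a vector form of the taut string; compare \cite{lifshits}.

\begin{lemma}[Paths that are expensive to follow]\label{lem:A}
Let \(f\) be a polygon. In Model G, assume that at the nodes in \([M,T-M]\) it is within \(c_*/2-\gamma/3\) of a \(C\gamma^{-2}\)-Lipschitz function \(f_1\). Let \(0<v\leq A\), and suppose that every polygon within \(r_Z\) of \(f\) has energy at least \(v\). Then there is a step function \(\psi\) such that
\begin{equation}\label{eq:A}
 \int\ip{\psi}{df}-2\eps\TV(\psi)-\int K_z(\psi)\geq(1+3\theta)v .
\end{equation}
Moreover \(|\psi_N|\leq2M^{-1/2}\), and \(\psi\) takes values in a compact subset of the interior of \(\{K<\infty\}\) that does not depend on \(M\).
\end{lemma}

\begin{proof}
Let \(g\) minimize the energy among polygons within \(r=r_Z\) of \(f\). Let \(\phi\) be the positive multiple of \(g'\) with \(\frac12\int|\phi|^2=v\). Then \(\phi\) has mean zero, \(|\phi_1|,|\phi_N|\leq2M^{-1/2}\), and \(\int\ip{\phi}{dg}\geq2v\). Optimality at each interior node gives
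\begin{equation}\label{eq:kkt}
 \ip{\phi_j-\phi_{j+1}}{f(t_j)-g(t_j)}=r\|\phi_j-\phi_{j+1}\|_* .
\end{equation}
Summation by parts yields \(\int\ip{\phi}{df}\geq2v+r\TV(\phi)\).

Suppose first that \(h\leq h_1\), a small constant of the model, and take \(\psi=\phi\). We have \(\TV(\phi)\geq h\) and \(v\leq\sqrt{Av}\leq C\sqrt T\,h\). By \eqref{eq:small}, the left side of \eqref{eq:A} exceeds the right side by at least
\[
 h\bigl(r-2\eps-CT^{-1/2}-Ch_1-C\theta\sqrt T\bigr)\geq0 .
\]

Now let \(h>h_1\). In Model G we claim that \(h\leq h_2=h_2(\gamma)\). We may assume that \(|\phi_j|>2\) on a piece where \(h\) is attained. By the energy bound this piece is shorter than one, and on each side of it, within distance one, there is a piece with \(|\phi_j|\leq2\). Sum \eqref{eq:kkt} over the nodes between these two pieces, and replace \(f\) by \(f_1\). Since \(\ip{\phi}{g'}\geq0\) and \(f_1-g\) is bounded at the nodes, summation by parts gives
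\[
 \frac\gamma4(h-C)\leq\sum_j\ip{\phi_j-\phi_{j+1}}{f_1(t_j)-g(t_j)}\leq C+C\gamma^{-2}.
\]
This proves the claim.

Put \(\lambda=1/(1+c_1h)\), with \(c_1<c_*\) close to \(c_*\). There is \(c_2<c_1\) such that \(e(u)\leq c_2\|u\|_*\) whenever \(\|u\|_*\leq\lambda h\). In Model W this follows from \(\sup_se(s)/s<c_*\), and \(c_1,c_2\) depend only on the model. In Model G take \(c_1>c_*-1/(2h_2)\). Then \(\lambda h\leq(c_*+1/(2h_2))^{-1}\), so \eqref{eq:Gpole} applies, and \(c_1,c_2\) depend on \(\gamma\). In both cases the order of the parameters ensures \(2(r-2\eps)>Ac_1\).

For large \(M\) we obtain \(\int K_z(\lambda\phi)\leq\lambda^2v/(1-c_1\lambda h)=\lambda v\). Also \(\TV(\phi)\geq2h-CM^{-1/2}\). With \(\psi=\lambda\phi\), the left side of \eqref{eq:A} is therefore at least
\[
 \frac{v+(r-2\eps)(2h-CM^{-1/2})}{1+c_1h}\geq(1+3\theta)v .\qedhere
\]
\end{proof}

\begin{lemma}[Following a Brownian path]\label{lem:B}
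Let \(g\) be a polygon with \(\En(g)\leq v\leq A\). In Model W, assume that
\begin{equation}\label{eq:noncrit}
 |g(t)-g(s)|\leq(b-\gamma)|t-s|+c_*-2\gamma/3\qquad\text{for all }s,t .
\end{equation}
Then some polygon \(f\) within \(r_W\) of \(g\) satisfies \(I_z(f)\leq(1-3\theta)v\).
\end{lemma}

\begin{proof}
Write \(r=r_W\). By the minimax theorem, the least value of \(I_z(f)\) is the supremum over step functions of
\[
 \Psi(\phi)=\int\ip{\phi}{dg}-r\TV(\phi)-\int K_z(\phi).
\]

Let \(h\leq h_1\), a small constant of the model, and suppose that \(\Psi(\phi)>v/2\). Subtracting the mean \(\bar\phi\) from \(\phi\) does not change the first integral. The Cauchy--Schwarz inequality then gives \(\TV(\phi)\geq c\sqrt{v/T}\). Together with \eqref{eq:small} it also gives \(\int|\phi|^2\leq Cv\), so \(|\bar\phi|\leq C\sqrt{v/T}\). Hence \(h\leq C\TV(\phi)\) and \(v\leq C\sqrt T\,\TV(\phi)\). Completing the square,
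\[
 \Psi(\phi)\leq v+Cv(T^{-1}+h^2)-r\TV(\phi)\leq(1-3\theta)v .
\]

For \(h>h_1\), put \(\TV^0(\phi)=\TV(\phi)+\|\phi_1\|_*+\|\phi_N\|_*\geq2h\) and \(\widetilde K=(1-M^{-1/2})K_z\). The end pieces have length \(M\), and \(K_z(u)\geq c\min\{|u|,|u|^2\}\). Therefore
\begin{equation}\label{eq:Psi}
 \Psi(\phi)\leq\int\ip{\phi}{dg}-r\TV^0(\phi)-\int\widetilde K(\phi)+CM^{-1/2}.
\end{equation}

In Model W we first discard large \(h\). Here \(\widetilde K(u)\geq(b-\gamma)|u|-C\). Choose a constant \(h_3\) with \((b-\gamma)h_3-C\geq1\), and let \(\phi^>=\operatorname{sgn}(\phi)(|\phi|-h_3)_+\). Applying \eqref{eq:noncrit} to the components of the level sets of \(\phi^>\) gives
\[
 \int\phi^>dg\leq(b-\gamma)\int|\phi^>|+(c_*/2-\gamma/3)\TV^0(\phi^>).
\]
Pointwise, \((\phi-\phi^>)g'-\widetilde K(\phi)+(b-\gamma)|\phi^>|\leq C|g'|^2\). Thus \eqref{eq:Psi} gives \(\Psi(\phi)\leq C-\gamma(h-h_3)/2\), which is negative for \(h>h_2=h_2(\gamma)\).

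In the remaining range, and for large \(M\), there is \(c_1<c_*\) such that
\[
 \widetilde K(u)\geq\frac{|u|^2}{2(1+c_1h)}\qquad\text{if }\|u\|_*\leq h .
\]
In Model W this follows from \eqref{eq:W} on \([0,h_2]\), and \(c_1\) depends on \(\gamma\). In Model G it follows from \(K(u)\geq|u|^2/2\) and \eqref{eq:small}, with \(c_1=c_*/2\). In both cases \(2r>Ac_1\), and \eqref{eq:Psi} gives
\[
 \Psi(\phi)\leq v(1+c_1h)-2rh+CM^{-1/2}\leq(1-3\theta)v .\qedhere
\]
\end{proof}

\section{Matching and splitting}\label{sec:matching}

Let \(\PP,\QQ\) be probability measures on Polish spaces, and let \(\sim\) be a Borel relation between these spaces. The \emph{degree} of \(f\) is \(\QQ\{g:f\sim g\}\), and the degree of \(g\) is defined symmetrically. The next lemma is a measure version of a classical type of degree condition for bipartite graphs \cite{moon}.

\begin{lemma}[Degree criterion]\label{lem:degree}
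Let \(\kappa>0\). Suppose that on both sides, for every \(0\leq t\leq1/2\), the points of degree at most \(t\) have mass at most \(t+\kappa\). Then some coupling satisfies \(\Pp\{f\not\sim g\}\leq2\kappa\).
\end{lemma}

\begin{proof}
By Kellerer's duality theorem \cite{kellerer}, the infimum of \(\Pp\{f\not\sim g\}\) equals the supremum of \(\PP(F)+\QQ(G)-1\) over Borel sets such that \(F\times G\) contains no related pair. If this quantity is positive, we may assume \(t=1-\QQ(G)\leq1/2\). Every point of \(F\) has degree at most \(t\), so \(\PP(F)\leq t+\kappa\).
\end{proof}

We return to the rescaled interval \([0,T]\) and define its \emph{local obstruction} \(\rho\). In Model W, \(\rho\) is the least uniform distance from \(W\) to a path on this interval that, before rescaling, has values in \(kb+a\Z\) and steps in the support of \(Z_1\). Its endpoints are free. In Model G, let \(\sigma\) be the rescaled total variation process of \(Z\) for the norm \(\|\cdot\|\), and put
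\begin{equation}\label{eq:rho}
 \rho=\rho_0+\ell^{-3/2},\qquad
 \rho_0=\frac12\sup_{0<t-s\leq2\beta}\bigl(\sigma_t-\sigma_s-(t-s)^{2/3}\bigr).
\end{equation}
Filling the jumps with segments gives \(Z_t=\Gamma(\sigma_t)\) for a \(1\)-Lipschitz curve \(\Gamma:\R\to\R^d\).

A \emph{block} is an interval \([iM,(i+1)M]\). It is \emph{flat} for \(Z\) or for \(W\) if the path stays within \(\zeta_Z\) or \(\zeta_W\), respectively, of its chord over the block. It is \emph{quiet} if it is flat or, for \(Z\) only, if its increment has length greater than \(c_0M/4\). Constants \(C'\) may depend on every parameter except \(\ell\). A probability is \emph{negligible} if it is at most \(C'\e^{-(1+\eps/2)\ell}\).

\begin{proposition}[Matching two weighted bridges]\label{prop:match}
Assume \eqref{eq:range}, and let the values of \(Z\) and \(W\) differ by at most \(\eps\) at both ends of \([0,T]\). Let \(\PP,\QQ\) be probability measures with densities relative to \(\PP_0,\QQ_0\). Assume that each density has \(L^{1/\theta}\) norm at most \(C'\), is at least \(1/C'\) when the first and last blocks are quiet, and vanishes otherwise. For large \(\ell\) there is a coupling of \(\PP\) and \(\QQ\) such that, outside a negligible event,
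\begin{equation}\label{eq:related}
 \|Z-W\|_\infty\leq\max\{c_*/2-\eps,\ \rho\}.
\end{equation}
\end{proposition}

\begin{proof}
We apply Lemma~\ref{lem:degree} to the relation \eqref{eq:related}. Note that \(Z-W=f-g+D\), where \(D\) is affine and \(\|D\|_\infty\leq\eps\). H\"older's inequality gives
\begin{equation}\label{eq:holder}
 \PP(F)\leq C'\PP_0(F)^{1-\theta},\qquad \QQ(G)\leq C'\QQ_0(G)^{1-\theta}.
\end{equation}
By part 1 of Lemma~\ref{lem:bridge}, the probability that an end block is quiet but not flat is negligible. We therefore estimate degrees only for paths with flat end blocks.

Any two paths \(f,g\) of norm at most \(\eps\) are related. On each side, the other paths have mass at most \(\e^{-v_0\ell}\) for some \(v_0>0\) independent of \(\ell\). Thus only \(t\leq\e^{-v_0\ell}\) needs attention.

In Model W, call \(g\) \emph{critical} if \(|g(s')-g(s)|>(b-\gamma)|s'-s|+c_*-\gamma\) for some \(s,s'\). In Model G, call \(f\) critical if \(\sigma\) increases by more than \(c_*-\gamma\) on a subinterval of \([M,T-M]\) of length at most \(\gamma^2\). No other paths are critical. We prove two assertions, each up to a negligible set.
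\begin{itemize}
\item[(a)] The noncritical paths of degree at most \(t\) have mass at most \(t/2\).
\item[(b)] The critical paths have total mass at most \(\e^{-(1-C\gamma)\ell}\), and each has degree at least \(\e^{-(1-c)\ell}\).
\end{itemize}
For small \(\gamma\), assertion (b) implies that the critical paths of degree at most \(t\) also have mass at most \(t/2\), up to a negligible set. The proposition then follows.

\medskip\noindent\emph{Step 1: noncritical paths of \(Z\).}
Starting at time \(M\), mark the successive times up to \(T-M\) at which \(f\) leaves the ball of radius \(\eps\) around its last marked position. Under \(\Pp_z\), each further exit has conditional probability at most \(\e^{-\ell/C'}\). Outside a negligible set, there are thus at most \(C'\) exits, and \(\|f\|\leq C'\) on \([0,T-M]\). Record the marked positions, rounded to \(\ell^{-1}\Z^d\), and the point or open cell of the grid \(\ell^{-1}\Z\) that contains each marked time. There are at most \(\ell^{C'}\) records.

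A record defines a polygon \(\bar f\). Its interior nodes are the grid points in \([M,T-M]\) and the marked times, the latter placed in order at equally spaced points of their cells. Its value at such a node is the latest recorded position. At its actual nodes, a path with this record is within \(2\eps\) of the corresponding values of \(\bar f\).

In Model G, a noncritical path satisfies \(\sigma_{s'}-\sigma_s\leq c_*-\gamma+c_*\gamma^{-2}(s'-s)\) on \([M,T-M]\). On that interval,
\[
 \tilde\sigma_s=\inf_{s'}\bigl(\sigma_{s'}+c_*\gamma^{-2}|s-s'|\bigr)+(c_*-\gamma)/2
\]
is within \((c_*-\gamma)/2\) of \(\sigma\). Hence \(\bar f\) satisfies the hypothesis of Lemma~\ref{lem:A}, with \(f_1\) equal to \(\Gamma(\tilde\sigma)\) minus the chord of \(Z\).

Fix \(0<v\leq A\). Suppose that a polygon \(g_0\) of energy less than \(v\) lies within \(r_Z\) of \(\bar f\). Every \(g\) within \(\eps/2\) of \(g_0\) then has flat end blocks and satisfies \(\|f-g+D\|_\infty\leq r_Z+\zeta_Z+7\eps\leq c_*/2-\eps\). By part 4 of Lemma~\ref{lem:bridge}, the degree of \(f\) is at least \(\e^{-v\ell}/C'\).

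Otherwise take \(\psi\) from Lemma~\ref{lem:A}, and use its values between the actual nodes. The value at time \(s\) is then a function of the grid cell and of the number of exits before \(s\), so it defines a predictable process. For paths with the given record, this change lowers \(\int\ip{\psi}{df}\) by at most \(2\eps\TV(\psi)\) and alters \(\int K_z(\psi)\) by at most \(C'/\ell\). By part 2 of Lemma~\ref{lem:bridge}, the record has \(\PP_0\)-probability at most \(C'\e^{-(1+3\theta)v\ell}\).

Sum over the records and use \eqref{eq:holder}. Up to a negligible set, the noncritical paths of degree below \(\e^{-v\ell}/C'\) have mass at most \(\ell^{C'}\e^{-(1+\theta)v\ell}\). This bound is negligible at \(v=A\), and (a) follows for \(\PP\).

\medskip\noindent\emph{Step 2: noncritical paths of \(W\).}
Use fixed nodes with mesh at most \(c\eps^2\) in \([M,T-M]\), and let \(v_0/2\leq v\leq A\). By part 4 of Lemma~\ref{lem:bridge} and linear interpolation, outside a set of \(\QQ\)-mass \(C'\e^{-(1-\theta)v\ell}\) there is a polygon \(\bar g\) with
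\begin{equation}\label{eq:gbar}
 \|g-\bar g\|_\infty\leq2\zeta_W,\qquad\En(\bar g)\leq v .
\end{equation}
If \(g\) is noncritical, Lemma~\ref{lem:B} applies to \(\bar g\) and gives a polygon \(f_0\). Its last slope is \(O(M^{-1/2})\). Every \(f\) within \(\eps/2\) of \(f_0\) has flat end blocks and is related to \(g\). By part 3 of Lemma~\ref{lem:bridge}, the degree of \(g\) exceeds \(\e^{-(1-2\theta)v\ell}\). This proves (a) for \(\QQ\).

\medskip\noindent\emph{Step 3: critical paths in Model W.}
Let \(g\) be critical and satisfy \eqref{eq:gbar}. By symmetry we may assume that, for some \(s<s'\) and with \(\tau=s'-s\),
\[
 \bar g(s')-\bar g(s)\geq b'\tau+c',\qquad b'=b-\gamma,\quad c'=c_*-2\gamma .
\]
The slopes of \(\bar g\) on the end blocks are small, so we may take \([s,s']\subset[M,T-M]\). The energy of \(\bar g\) on this interval is at least
\[
 2b'c'+\frac{(b'\tau-c')^2}{2\tau},\qquad\text{where }2b'c'=1-O(\gamma).
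\]
This forces \(v\geq1-C\gamma\) and proves the mass bound in (b). Outside a negligible set we may take \(v=A\). Then \(\tau=1/(2b^2)+O(\sqrt\gamma)\), and the energy outside \([s,s']\) is \(O(\gamma)\).

Over any time span \(u\), the path \(W\) moves by at most \(\sqrt{2Au}+4\eps+CM^{-1/2}u\leq bu+c_*+C\gamma\). As in Proposition~\ref{prop:lower}, this gives \(\rho\leq c_*/2+C\gamma\). Let \(\pi\) be a lattice path that attains \(\rho\). Since \(W\) rises by at least \(b\tau+c_*-C\gamma\) on \([s,s']\), all but \(C\gamma\ell\) steps of \(\pi\) on that interval equal \(b\). For the same reason, \(\pi-W\) equals \(c_*/2+O(\gamma)\) at \(s\) and \(-c_*/2+O(\gamma)\) at \(s'\). Here and below, times are rounded to the grid.

Keep \(\pi\) on \([s,s']\), and extend it to \(I=[s-\beta,s'+\beta]\) using only steps \(b\). The extension lies below \(\pi\) on the left and above \(\pi\) on the right. On each added interval \(W\) oscillates by \(O(\sqrt\gamma)\). Thus the new path is within \(\rho\) of \(W\) on \(I\), and within \(\rho-b\beta/2\) at the ends of \(I\).

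On each side of \(I\), interpolate \(\bar g\) linearly on pieces of length between one and two. Add an affine function so that the result joins zero at the end of \([0,T]\) to the new path, with the chord of \(Z\) subtracted. The resulting target \(f_0\) has small slopes and energy \(O(\gamma+1/M)\) outside \(I\). Its error \(f_0-g+D\) is within \(O(\sqrt\gamma)\) of an affine function on each side, so its size there is at most \(\rho-b\beta/2+C\sqrt\gamma\).

Consider the walk paths that equal the new path on \(I\) and stay within \(\eps\) of \(f_0\) elsewhere. They are all related to \(g\). Their end blocks are flat, because \(C\beta\leq\zeta\). Apply Lemma~\ref{lem:llt} and part 1 of Lemma~\ref{lem:bridge} on each outer piece, and multiply the tilted step probabilities on \(I\). These paths have \(\PP\)-mass at least
\[
 \exp\Bigl\{-\ell\Bigl(\frac{\log(1/p)}{2b^2}+C\beta\Bigr)\Bigr\}.
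\]
The second condition in \eqref{eq:W} completes the proof of (b).

\medskip\noindent\emph{Step 4: critical paths in Model G.}
Apart from a drift, \(\sigma\) is the rescaling of \(\sum_j\|x_j\|G_j\). Chernoff's inequality with parameter \((1-\sqrt u)/c_*\) gives, for \(\gamma^2\leq u\leq1/2\),
\begin{equation}\label{eq:sigma}
 \Pp_z\{\sigma_u-\sigma_0>x\}\leq\exp\bigl\{-\ell\bigl((1-\sqrt u)x/c_*-C\sqrt u\bigr)\bigr\}.
\end{equation}
For a critical path, \(\sigma\) increases by more than \(c_*-\gamma\) on an interval \(I_0\) of length \(2\gamma^2\) that meets \([M,T-M]\) and has endpoints in \(\gamma^2\Z\). The mass bound in (b) follows from \eqref{eq:sigma} and part 1 of Lemma~\ref{lem:bridge}. They also show that, outside a negligible set, \(\sigma\) increases by at most \(c_*+C\sqrt\beta\) on every interval of length \(2\beta\).

For each choice of \(I_0\), divide its complement into pieces of length between one and two, and let \(o_i\) be the oscillation of \(f\) on piece \(i\). Under \(\Pp_z\), the \(o_i\) are independent of each other and of the increments on \(I_0\), and \(\E_z\exp(c\ell\min\{o_i^2,1\})\leq C\). Apply part 1 of Lemma~\ref{lem:bridge} to \(I_0\) together with the even pieces, and then together with the odd pieces. Outside a negligible set, a critical path has \(\sum_io_i^2\leq C\gamma\). Its linear interpolation on these pieces then has energy \(O(\gamma)\) and error \(O(\sqrt\gamma)\).

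Shift \(\sigma\), and \(\Gamma\) with it, so that its values at the ends of \(I_0\) are opposite. Let \(\tau\) be the first time at which \(\sigma\geq0\), and let \(I=[\tau-\beta,\tau+\beta]\). With \(\omega(s)=|s-\tau|^{2/3}\), define
\[
 a_-=\inf_{s\in I,\,s<\tau}\bigl(\sigma_s+\omega(s)\bigr),\qquad
 a_+=\sup_{s\in I,\,s\geq\tau}\bigl(\sigma_s-\omega(s)\bigr),
\]
\[
 \tilde\sigma_s=\frac{a_-+a_+}{2}+2\operatorname{sgn}(s-\tau)\,\omega(s).
\]
Subadditivity of \(u^{2/3}\) gives \(a_+-a_-\leq2\rho_0\). Also \(a_\pm=\pm c_*/2+O(\sqrt\beta)\). For \(s<\tau\) in \(I\), it follows that
\[
 -C\sqrt\beta\leq\tilde\sigma_s-\sigma_s\leq\rho_0-\omega(s).
\]
The mirror inequalities hold for \(s\geq\tau\). Hence \(\|\Gamma(\tilde\sigma_s)-Z_s\|\leq\rho_0-\omega(s)\) on \(I\). On this interval \(\Gamma(\tilde\sigma)\) has energy \(O(\beta^{1/3})\) and diameter \(O(\beta^{2/3})\).

Let \(g_0\) equal \(\Gamma(\tilde\sigma)\) minus the chord of \(W\) on \(I\). Continue it to \(0\) and \(T\) as in Step 3, by the interpolation of \(f\) plus an affine function on each side. Then \(\En(g_0)\leq1/4\), and \(g_0\) is within \(\zeta/2\) of its chord on each end block. Moreover,
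\[
 \|(f-g_0+D)(s)\|\leq\rho_0-\tfrac12\min\{\omega(s),\beta^{2/3}\},\qquad0\leq s\leq T.
\]
Thus \(f\) is related to every path in \(g_0+B\), where
\[
 B=\bigl\{g:\|g(s)\|\leq\ell^{-3/2}+\tfrac12\min\{\omega(s),\beta^{2/3}\}\text{ for all }s\bigr\},
\]
and all these paths have flat end blocks. The event \(\|g(\tau)\|\leq\frac12\ell^{-3/2}\) has \(\QQ_0\)-probability at least \(\ell^{-C}\). Given this event, with probability at least \(1/2\) we have \(\|g(s)-g(\tau)\|\leq C'\ell^{-1/2}|s-\tau|^{0.49}\) for all \(s\), which implies \(g\in B\) for large \(\ell\). By part 4 of Lemma~\ref{lem:bridge}, the degree of \(f\) is at least \(\e^{-\ell/2}\). This proves (b).
\end{proof}

\begin{proposition}[Splitting into stretches]\label{prop:glue}
In either model there are a coupling on \([0,\infty)\) and a random division of time into intervals, called stretches, with the following property. Almost surely, each stretch \(I\) that starts at a sufficiently large time \(t\) has a scale \(\ell=(1+o(1))\log t\), has length at most \(C'\ell\), and satisfies, in the original units,
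\begin{equation}\label{eq:glue}
 \sup_I\|Z-W\|\leq\ell\max\{c_*/2-\eps,\ \rho(I)\}.
\end{equation}
\end{proposition}

\begin{proof}
First fix \(\ell\) and a period of length \(N_\ell\) at whose start the processes differ by at most \(\eps\ell/2\). The values at the ends of the blocks form the skeleton. Call every second block end a \emph{pin}, so that each block is adjacent to exactly one pin. By Lemma~\ref{lem:bridge} and its Gaussian analogue, there is \(\delta\in(0,1)\), independent of \(\theta\) and \(\ell\), such that a block fails to be quiet with probability at most \(\e^{-\delta\ell}\), given any skeleton. Put \(\eta=\e^{-\theta\delta\ell}\).

Consider either process on its own. Let \(Q_i\) be the event that the blocks adjacent to pin \(i\) are quiet, and let \(q_i\geq1-\eta/2\) be its probability given the skeleton. Given the path, label the pins independently, pin \(i\) being \emph{good} with probability \((1-\eta)\mathbf1_{Q_i}/q_i\) and \emph{bad} otherwise. The labels are then independent of each other and of the skeleton, and each is bad with probability \(\eta\). In particular, they have the same law for both processes.

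Conditioning on the labels multiplies the law of the path by a product of factors. The factor of pin \(i\) is
\[
 \frac{\mathbf1_{Q_i}}{q_i}\quad\text{if it is good},\qquad
 \frac{1-(1-\eta)\mathbf1_{Q_i}/q_i}{\eta}\quad\text{if it is bad}.
\]
The first factor splits over the adjacent blocks. The second lies in \([1/2,1]\) on \(Q_i\) and equals \(1/\eta\) off \(Q_i\), so its conditional moment of order \(1/\theta\) is at most three. All factors have conditional mean one given the skeleton.

The stretches are the intervals between consecutive good pins. Given the labels and the values at the good pins, the paths on the stretches are independent. Outside probability \(2\eta+\e^{-\ell}\), the first and last pins are good and no run of bad pins is longer than \(2/(\theta\delta)\). Every stretch then has rescaled length \(T\leq6M/(\theta\delta)\), and its law has a density of the kind required in Proposition~\ref{prop:match}. We fix \(\theta\) so small that \(\theta\sqrt T\leq1/M\) for all these \(T\). Since the labels are independent of the skeleton, a given stretch has \(|y|>3\sqrt T\) with probability at most \(\e^{-2\ell}\).

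Now sample the two skeletons as in Proposition~\ref{prop:skeleton}, and sample one independent label sequence for both processes. Retain only the values at the good pins and at the two ends of the period. Fill in each stretch by Proposition~\ref{prop:match}. Where its hypotheses fail, or where an end pin is bad, use the two conditional laws independently. The couplings can be chosen measurably in the end values by the Jankov--von Neumann selection theorem. Both marginal laws are correct. There are at most \(\e^\ell\) stretches, so \eqref{eq:glue} holds on all of them outside a probability that is exponentially small in \(\ell\).

Finally, concatenate such periods with \(\ell=j^2\), for all large \(j\). If the initial difference is too large, use only the skeleton coupling in that period. By Proposition~\ref{prop:skeleton} and the Borel--Cantelli lemma, the difference at the start of period \(j\) is almost surely \(O(j)\), and hence eventually at most \(\eps j^2/2\). A second use of the Borel--Cantelli lemma gives \eqref{eq:glue} in all late periods. Throughout period \(j\) we have \(\log t=j^2+O(j)\).
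\end{proof}

\section{Nearest lattice paths}\label{sec:walks}

We return to the original units.

\begin{theorem}[Nearest-path coupling]\label{thm:walk}
Let \(S\) have bounded symmetric integer steps with variance \(V>0\) and largest value \(b\).
\begin{enumerate}
\item If \eqref{eq:W} holds, there is one coupling of \(S\) and \(W\), for all times, such that
\[
 \lim_{n\to\infty}\Pp\{E_n=\Delta_n\}=1 .
\]
Almost surely, \(\Delta_n\leq E_n\leq\Delta_{n+\lceil C'\log n\rceil}\) for all large \(n\), where \(C'\) depends only on the step law. In particular \(E_n=\frac{V}{4b}\log n+O_\Pp(1)\).
\item If \(|e(s)|>Vs/(2b)\) for some \(s>0\), then every coupling satisfies \(\liminf E_n/\Delta_n>1\) almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the coupling of Proposition~\ref{prop:glue}, and complete \(W\) between integer times by independent bridges. If a stretch \(I\) is contained in \([0,n]\), then \(\ell\rho(I)\leq\Delta_n\), because a path attaining \(\Delta_n\) can be restricted to \(I\). By Proposition~\ref{prop:lower}, \(\Delta_n\) eventually exceeds \((c_*/2-\eps/2)\log n\). This proves the almost sure bounds.

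It also shows that eventually only the stretch containing \(n\) can make \(E_n\) exceed \(\Delta_n\). A path with alternating steps \(\pm b\) bounds \(\ell\rho\) for that stretch by a constant plus the oscillation of \(W\) on \([n-C'\log n,n+C'\log n]\). This is \(O_\Pp(\sqrt{\log n})\), and part 1 follows. Part 2 is immediate from Proposition~\ref{prop:lower}.
\end{proof}

\begin{remark}
Part 1 applies when a step is a sum of any fixed number of independent signs, since convolution powers leave \(e\) unchanged. Part 2 applies to a walk on \(\{-1,0,1\}\) that moves sufficiently rarely. Indeed, \(V/(2b)\to0\) while \(e(1)\to1-1/(2\cosh1-2)>0\).
\end{remark}

\begin{theorem}[Limit law of the least error]\label{thm:gumbel}
For simple random walk, the coupling of Theorem~\ref{thm:walk} satisfies, for every \(x\in\R\),
\begin{equation}\label{eq:gumbel}
 \lim_{n\to\infty}\Pp\{4E_n-\log n\leq x\}=\exp(-\lambda\e^{-x}),\qquad
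 \lambda=\frac{\e^4-1}{4}\exp\Bigl(-4\sum_{k\geq1}\frac{\Phi(-\sqrt k)}{k}\Bigr),
\end{equation}
where \(\Phi\) is the standard normal distribution function. For any other couplings, which may depend on \(n\), the upper limit of this probability is at most \(\exp(-\lambda\e^{-x})\).
\end{theorem}

\begin{proof}
It suffices to prove \eqref{eq:gumbel} for \(\Delta_n\). Put \(R=(\log n+x)/4\). For \(k\geq1\), let \(l_k\) and \(u_k\) be the least and greatest points of \((k+2\Z)\cap[W_k-R,W_k+R]\), and let \(l_0=u_0=0\). Then \(\Delta_n\leq R\) exactly when \(l_j\leq u_i+|i-j|\) for all \(i,j\leq n\). For sufficiency, take \(\pi_j=\min_i(u_i+|i-j|)\).

The conditions involving the index zero hold with probability tending to one. Put \(Y_k=W_k-k\). For \(0<i<j\), the condition fails exactly when
\begin{equation}\label{eq:odd}
 Y_i+R-1<o<Y_j-R+1\qquad\text{for some odd integer }o .
\end{equation}
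The conditions with \(i>j\) are the same for \(-W\).

Cut \(Y\) into cycles at its descending ladder times. Let \(\mu\) be the mean length of a cycle, \(\xi\) its total descent, and \(H\) its greatest height above its starting level. Put \(s_0=\sum_kk^{-1}\Phi(-\sqrt k)\). The identities of Wald and Spitzer give \(\E\xi=\mu=\e^{s_0}\) and \(1-\E\e^{-2\xi}=\e^{-s_0}\). Tilting \(Y\) with parameter \(2\) produces the law of \(-Y\). The Cram\'er--Lundberg estimate \cite{siegmund} therefore reads
\[
 \Pp\{\sup_kY_k>h\}\sim\nu\e^{-2h},\qquad \nu=\frac{1-\E\e^{-2\xi}}{2\E\xi}=\tfrac12\e^{-2s_0}.
\]
The corresponding estimate for one cycle \cite{iglehart} is
\[
 \Pp\{H>h\}\sim\nu(1-\E\e^{-2\xi})\e^{-2h}=2\mu\nu^2\e^{-2h}.
\]

A cycle starting at level \(y\) produces \eqref{eq:odd} exactly when \(H>2R-2+U\), where \(U\) is the distance from \(y+R-1\) to the next odd integer above it. The variable \(U\) is independent of \(H\). Because \(\xi\) has a density, \(U\) becomes uniform on \((0,2)\) as the index of the cycle grows, uniformly in the initial level. Failing cycles thus occur at the asymptotic rate
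\[
 2\nu^2\e^{-4R+4}\,\frac{1-\e^{-4}}{4}=\frac{\lambda\e^{-x}}{2n}
\]
per unit time, for each of the two signs.

Divide \([0,n]\) into intervals of length \(L=\lfloor\sqrt n\rfloor\) and a shorter remainder, and restart the cycles in each interval. A failing pair at distance \(k\) requires an increment of \(W\) larger than \(k+2R-2\) in absolute value. The probabilities \(w_k\) of this event satisfy \(\sum_kw_k=O(1/n)\) and \(\sum_kkw_k=O(\log n/n)\). Pairs that cross a division point or lie in the remainder can therefore be ignored.

Two failing cycles in one interval have probability \(O(L^2/n^2)\). For equal signs this follows from the strong Markov property. For opposite signs it follows because the two signed Gaussian increments have nonpositive correlation. Hence, given the past, each interval contains a failure with probability \((1+o(1))\lambda\e^{-x}L/n\), uniformly. Multiplying the conditional probabilities of no failure proves \eqref{eq:gumbel}.
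\end{proof}

\section{Exact gamma-ray couplings}\label{sec:gamma}

In Model G the error is measured at all real times. Put
\[
 E_n=\sup_{0\leq t\leq n}\|Z_t-W_t\|,\qquad J_n=\max_{0<t\leq n}\|Z_t-Z_{t-}\|,\qquad
 \alpha_*=\sum_{j:\,\|x_j\|=c_*}\alpha_j .
\]
Continuity of \(W\) gives \(E_n\geq J_n/2\) for every coupling.

\begin{theorem}[Half the largest jump]\label{thm:gamma}
Let \(Z\) be a gamma-ray process as in Model G, so that it has no Gaussian part and its third cumulants vanish. For each norm on \(\R^d\) there is one coupling with \(W\), for all times, such that
\[
 E_n-\tfrac12J_n\longrightarrow0\qquad\text{in probability}.
\]
For this coupling and every \(x\in\R\),
\begin{equation}\label{eq:Ggumbel}
 \lim_{n\to\infty}\Pp\Bigl\{\frac{2E_n}{c_*}-\log n+\log\log n\leq x\Bigr\}=\exp(-\alpha_*\e^{-x}).
\end{equation}
\end{theorem}

\begin{proof}
The jumps of \(G_j\) have intensity \(\alpha_ju^{-1}\e^{-u}\,du\,dt\). This gives \eqref{eq:Ggumbel} with \(J_n\) in place of \(2E_n\), so only the first assertion needs proof.

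Use Proposition~\ref{prop:glue}. Put \(\Lambda=\log n\), and let \(\sigma\) now denote the total variation process in the original units. By the untilted form of \eqref{eq:sigma}, the stretches that start before \(\sqrt n\), and the stretch containing \(n\), have \(\ell\rho\leq(c_*/4+C\sqrt\beta)\Lambda\) with probability tending to one. The other stretches in \([0,n]\) have \(\Lambda/3\leq\ell\leq3\Lambda/2\). With \(\omega(u)=\frac12\Lambda^{1/3}u^{2/3}\), it is enough by \eqref{eq:rho} to show that
\begin{equation}\label{eq:cluster}
 \sup_{0\leq s<t\leq n,\ t-s\leq3\beta\Lambda}\bigl(\sigma_t-\sigma_s-\omega(t-s)\bigr)\leq J_n+o_\Pp(1).
\end{equation}
Let \(\Theta=\sum_jG_j\), a gamma process with shape parameter \(\alpha=\sum_j\alpha_j\). Each jump of \(\sigma\) is at most \(c_*\) times the corresponding jump of \(\Theta\), and the drift of \(\sigma\) is constant.

Consider first windows of length between \(u\) and \(2u\), where \(\Lambda^{-1/4}\leq u\leq3\beta\Lambda\). Each lies in one of \(O(n/u)\) intervals of length \(3u\). Apply the Chernoff bound
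\[
 \Pp\{\Theta_{3u}>h\}\leq\e^{-h}\Bigl(\frac{\e h}{3\alpha u}\Bigr)^{3\alpha u},\qquad h=\Lambda+\frac{\omega(u)}{2c_*}.
\]
For small \(\beta\), the quantity \(u\log(\Lambda/u)\) is a small multiple of \(\omega(u)\), and \(\omega(u)\geq\frac12\Lambda^{1/6}\). Take a union bound over the intervals and over a doubling sequence of values of \(u\). With probability tending to one, these windows contribute at most \(c_*\Lambda-c\Lambda^{1/6}<J_n\) to \eqref{eq:cluster}.

Each shorter window lies in one of \(O(n/u)\) intervals of length \(u=2\Lambda^{-1/4}\). Fix \(B>0\) and put \(h=\Lambda-\log\Lambda-B\). Since
\[
 \Pp\{\Theta_u>h\}\leq Cuh^{\alpha u-1}\e^{-h},
\]
the expected number of these intervals on which \(\Theta\) increases by more than \(h\) is \(O(\e^B)\). Within one interval, the fraction of the increase carried by a size-biased jump is \(\mathrm{Beta}(1,\alpha u)\), independently of the increase. The remaining fraction exceeds \(\Lambda^{-2}\) with probability \(1-\Lambda^{-2\alpha u}\to0\).

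With probability tending to one, all these increases are at most \(2\Lambda\). Hence, on each interval, \(\sigma\) increases by at most \(\max\{c_*h,J_n\}+o(1)\), with probability tending to one. Finally, \(\limsup_n\Pp\{J_n<c_*h\}\to0\) as \(B\to\infty\). This proves \eqref{eq:cluster}.
\end{proof}

\section{Discussion}\label{sec:discussion}

A coupling faces two kinds of obstruction. A path of one process may be far from every possible path of the other, or nearby paths may exist but be too improbable. The position of the sub-gamma pole separates these cases for the walks considered here, apart from equality in \eqref{eq:W}. At a boundary pole the first obstruction is the larger one, and the optimal error is a functional of a single process. It is the distance from Brownian motion to the lattice paths in Model W, and half the largest jump, up to \(o_\Pp(1)\), in Model G.

The proof also shows why the error can be determined so precisely. The paths that set the error have probability about \(1/n\) per stretch, whereas each of them has a set of suitable partners of probability at least \(n^{-1+c}\). Estimates that are accurate only on the exponential scale are then enough for an exact fit.

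Three questions remain open here. When the pole is attained at an interior point, the surplus of partners disappears, and we do not determine the fluctuations of the least error. When the third cumulant is nonzero, Proposition~\ref{prop:skeleton} is unavailable, so our theorems do not cover the Poisson process, the empirical process, or a single gamma ray. Finally, the matching comes from duality, and the proof gives no efficient way to sample the coupling.

\end{document}
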